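# Strategic Timed CTL with Memoryless Clock-Reading Strategies Is Undecidable in Three Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking Strategic Timed CTL (STCTL) is PSPACE-complete for memoryless strategies that ignore the clocks. We study memoryless strategies that read the clocks, with delays still chosen by the environment. We prove that model checking becomes undecidable for one fixed time-bounded safety formula, on two-clock models in which every execution is settled within three steps. The agent reads a single clock. The result holds for arbitrary strategies, for strategies with finitely many rational thresholds, and for strategies that must tolerate some positive measurement error. The same construction shows that, for every $k\ge1$, the $k$-clock synthesis problem of Clemente, Lasota and Piórkowski becomes undecidable when the controller may use rational instead of integer constants. In contrast, suppose that agents also read the elapsed time, and read their own clocks up to a given ceiling. Then model checking the safe fragment of STCTL on non-blocking models is EXPSPACE-complete.

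**Keywords:** timed strategies; imperfect information; model checking; controller synthesis; robustness

## 1 Introduction

Arias, Jamroga, Penczek, Petrucci and Sidoruk [1] introduced STCTL in search of an expressive strategic logic for continuous time with a usable model checking problem. They proved PSPACE-completeness for memoryless strategies. These strategies see locations but no clocks, so they cannot express a plan such as "accept the reply if it came quickly". Timed strategies are listed in [1] as future work.

In this paper we show that one readable clock makes the problem undecidable. The hard instances are very simple. The environment cuts one time unit into at most three pieces. For each piece the agent names a colour, seeing only the length of that piece. A referee then looks up the colours in a finite table. No algorithm can tell whether the agent has a winning strategy.

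The usual remedies for undecidability in real time do not help:

- **Bounding the horizon.** The game lasts one time unit and three steps.
- **Asking for implementable strategies.** In the positive instances, finitely many rational thresholds suffice. In the negative instances, no function at all wins.
- **Asking for robustness.** The winning strategies tolerate small errors in both readings and guards.

Three steps leave no room to simulate a machine along an execution. Instead, we force the whole computation to be written into the strategy, although the referee cannot even compare two lengths. The same technique shows that the precision needed by a finite-memory timed controller cannot be computed, even when the controller has no influence on timing.

We also show that the obstacle is the lack of a common time origin. Let the agents read the elapsed time as well, and their other clocks up to a ceiling. On non-blocking models, the *safe* fragment of STCTL then becomes EXPSPACE-complete. This fragment has nested strategic modalities, universal release and universal bounded until. Our undecidable instances meet all these conditions, so here more information makes the problem decidable.

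**Related Work.** Knapik et al. [15] study time-dependent strategies in discrete time. In dense time, control against external specifications or under partial observation is undecidable in general. Decidability results are obtained by fixing the controller's clocks and constants [5, 9]. Bounding only its locations is not enough [19].

Two results are closest to ours. Brihaye et al. [6] prove that MITL synthesis is undecidable when the controller's clocks are fixed but its precision is not. Their controller takes part in choosing delays. Clemente, Lasota and Piórkowski [7] leave delays to the environment, as [1] does. They prove decidability for a fixed number of clocks and integer constants of unknown size, and undecidability for an unknown number of clocks; see also [16]. Rational constants are not covered by their theorems.

The undecidability proofs for timed control that we know all use plays of unbounded length. Time bounds are known to restore decidability of several problems [18]. Our notion of error follows the guard enlargement of Puri [20]. Undecidability results that survive another notion of robustness appear in [11].

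Our combinatorial core is related to the undecidability of universal linear arithmetic with a unary predicate [8, 12]. Those encodings use comparisons and apply the predicate to terms such as $2x$ and $x+1$. We have only the colours of $a$, $b$ and $a+b$, and we need solutions that tolerate errors. Lemma 4.3 is an elementary analogue, for sums, of the finite colourability of lacunary distance graphs [13].

The positive result adapts the known use of Ramsey's theorem to make solutions canonical [4, 14, 22]. André et al. [3] study strategies that depend only on the elapsed time, for opacity. They prove undecidability in general and an EXPSPACE bound for meta-strategies.

**Outline.** Sections 2 and 3 give the logic, the models and the strategies. Section 4 contains the model checking results, and Section 5 treats finite-memory controllers. Section 6 concludes.

## 2 Formulas and Models

We follow [1], with two small changes. We omit the next-step operator, which [1] interprets only in untimed models, and we discard executions along which time converges. Our negative results do not depend on the second change.

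### 2.1 Syntax of STCTL and its Safe Fragment

The formulas of STCTL are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma,$$
$$\gamma::=\varphi\mid\neg\gamma\mid\gamma\wedge\gamma\mid\forall(\gamma\,\mathsf U_I\gamma)\mid\exists(\gamma\,\mathsf U_I\gamma)\mid\forall(\gamma\,\mathsf R_I\gamma)\mid\exists(\gamma\,\mathsf R_I\gamma).$$

Here $A$ is a set of agents, and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, omitted when it is $[0,\infty)$. The operators $\mathsf F$ and $\mathsf G$ are the usual abbreviations. The **safe fragment** replaces the second line by

$$\gamma::=\varphi\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid\forall(\gamma\,\mathsf R_I\gamma)\mid\forall(\gamma\,\mathsf U_J\gamma),\qquad J\text{ bounded}.$$

### 2.2 Continuous-Time Multi-Agent Systems

A clock constraint is a conjunction of atoms $x\sim c$ and $x-y\sim c$, where $\sim$ is a comparison and $c\in\mathbb N$. Constants are written in binary.

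**Definition 2.1 (Model).** A *model* has finitely many agents. Agent $i$ has finite sets of local states, actions and clocks. One local state is initial. Each local state carries propositions, an invariant, and a non-empty set of permitted actions. Each edge between local states carries a joint action of all agents, a guard, and a set of clocks to reset. Guards, invariants and resets involve only the agent's own clocks.

A *concrete state* $(s,v)$ consists of a tuple of local states and a clock valuation satisfying their invariants. Initially all clocks are zero. A *step* is a delay $d\ge0$ that respects the invariants, followed by an action transition. In that transition, all agents take enabled edges labelled by the same permitted joint action.

A *path* is a finite or infinite sequence of steps. Its *positions* are its first state and the states reached after each delay and each action transition. An *execution* is an infinite path whose total delay is infinite.

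## 3 Semantics with Timed Strategies

### 3.1 Strategies

A *configuration* $(s,v,t)$ is a concrete state together with the time $t$ elapsed since the current strategy was adopted.

**Definition 3.1 (Strategy).** A memoryless strategy of agent $i$ is any function that maps its observation of a configuration to a permitted action. The observation depends on the strategy type:

- **ir** and **Ir** [1]: the local state of $i$, or all of $s$, respectively.
- **irT**: the local state of $i$ and the values of its own clocks.
- **IrT**: all of $(s,v)$.
- **irG** and **IrG**: as irT and IrT, together with the exact value of $t$, except that a model clock above a *ceiling* $K$ is observed only as "large".

The ceiling is an integer given in the input, at least as large as every constant in the model and the formula.

A path *follows* a joint strategy $\sigma$ of $A$ if, in every step, each member of $A$ plays the action prescribed for the configuration reached after the delay. As in [1], strategies do not propose delays. A model is *non-blocking* if every joint strategy is followed by some execution from every configuration.

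A strategy has *finite precision* if it is described by finitely many clock constraints with rational constants. A *step function* on $\mathbb R_{\ge0}$ is a function that is constant on the parts of a finite partition into intervals with rational or infinite endpoints. Single points are allowed as intervals.

For a model without invariants, a path is *$\eta$-perturbed* if guards and strategies are evaluated on valuations that may differ from the true one by up to $\eta$ in each clock. The errors are chosen adversarially and separately at every use.

### 3.2 Satisfaction

The formula $\langle\!\langle A\rangle\!\rangle\gamma$ holds in $(s,v)$ if $\gamma$ holds in $(s,v,0)$ under some joint strategy $\sigma$ of $A$. Under $\sigma$, path quantifiers range over the executions from the current configuration that follow $\sigma$. State formulas $\varphi$ ignore $\sigma$ and $t$.

An execution satisfies $\gamma_1\mathsf U_I\gamma_2$ if it has a position, at a time distance in $I$ from its start, where $\gamma_2$ holds, and $\gamma_1$ holds at all earlier positions. It satisfies $\gamma_1\mathsf R_I\gamma_2$ if it does not satisfy $(\neg\gamma_1)\mathsf U_I(\neg\gamma_2)$. Model checking asks whether a state formula holds in the initial state.

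## 4 Model Checking Results

We first prove a combinatorial theorem (Section 4.1) and derive undecidability from it (Sections 4.2 and 4.3). Section 4.4 gives the algorithm for strategies that know the elapsed time. Table 1 collects the results.

| Strategies | Clock information | Model checking |
|---|---|---|
| ir, Ir | none | PSPACE-complete for all of STCTL [1] |
| irT | own clocks | undecidable for a fixed safe formula (Cor. 4.7) |
| IrT | all model clocks | undecidable for safe formulas (Th. 4.8) |
| irG | own clocks up to $K$, and $t$ | EXPSPACE-complete for safe formulas (Th. 4.10) |
| IrG | all model clocks up to $K$, and $t$ | in EXPSPACE for safe formulas (Th. 4.10) |

*Table 1. Memoryless strategies. The last four rows concern non-blocking models.*

### 4.1 Colouring Sums

**Definition 4.1 (Sum system).** A *sum system* consists of a finite set $C$ of colours, a set $C_1\subseteq C$, and a relation $\Delta\subseteq C^3$.

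- An *exact solution* is any function $f:(0,1]\to C$ such that $f(1)\in C_1$ and $(f(a),f(b),f(a+b))\in\Delta$ for all $a,b>0$ with $a+b\le1$.
- An *$\varepsilon$-solution* is a step function $f:\mathbb R_{\ge0}\to C$ such that $f(c)\in C_1$ whenever $|c-1|\le\varepsilon$, and $(f(a),f(b),f(c))\in\Delta$ whenever $|a+b-c|\le\varepsilon$.

We use deterministic two-counter machines started in a state $q_0$ with both counters zero. There are two halting states, $\mathit{acc}$ and $\mathit{rej}$. Every other state either increments a counter, or tests a counter and decrements it if it is positive. The accepting and rejecting machines are *recursively inseparable*: no decidable set contains all of the former and none of the latter [17, 21].

We represent counter values $i=(i_1,i_2)$ by the number

$$p(i)=p_1(i_1)+p_2(i_2),\qquad p_1(l)=\tfrac14\,2^{-l},\qquad p_2(l)=\tfrac34\,2^{-l}.$$

Thus $p(0,0)=1$. Let $e_1,e_2$ be the unit vectors. In this subsection, $\equiv$ denotes componentwise congruence modulo 16.

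**Lemma 4.2.** *Let $i,j\in\mathbb N^2$, $l\in\mathbb N$ and $k\in\{1,2\}$.*

*(a) If $p(j)=p(i)$ and $j\equiv i$, then $j=i$.*

*(b) If $p(j)+p_k(l)=p(i)$ and $j\equiv i+e_k$, then $j=i+e_k$.*

*Proof.* In (a), take $k=1$. Let $m$ be the index other than $k$. In both cases, $p_m(i_m)-p_m(j_m)$ is a sum of at most three terms $\pm p_k(\cdot)$. Multiplying by 4 gives a vanishing sum of at most five terms $\lambda2^{-e}$ with $\lambda\in\{\pm1,\pm3\}$.

Suppose that $i_m\ne j_m$. Then $|i_m-j_m|\ge16$. The other exponents cut the range between $i_m$ and $j_m$ into at most four gaps. So there is an integer $u$ such that every exponent is at most $u$ or at least $u+4$, with $i_m$ and $j_m$ on different sides.

The terms with exponent at most $u$ add up to an integer multiple of $2^{-u}$. The others add up to at most $12\cdot2^{-u-4}<2^{-u}$ in absolute value. Hence both partial sums vanish. Each contains exactly one $p_m$-term, and one of them contains at most one $p_k$-term. This is impossible, since the values of $p_1$ and $p_2$ are non-zero and never coincide.

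So $i_m=j_m$, and (a) follows. In (b) we are left with $2^{-j_k}+2^{-l}=2^{-i_k}$, which forces $j_k=l=i_k+1$. ∎

The two halves of a number always have the same colour. The next lemma shows that a fixed number of colours can expose all the uneven splits of the numbers we use.

**Lemma 4.3.** *Let $\varepsilon>0$ be rational. Let $\mathcal H$ be a finite set of integer multiples of $64\varepsilon$, each of the form $2^{-l}$ or $3\cdot2^{-l}$. There is a step function $g:\mathbb R_{\ge0}\to\{0,\dots,90\}$ such that, for all $h\in\mathcal H$, $\rho\in[2\varepsilon,5\varepsilon]$ and $a,b\ge0$,*

$$|a+b-h|\le\rho+\varepsilon\ \text{ and }\ g(a)=g(b)\quad\Longrightarrow\quad|a-h/2|\le\rho.$$

*Proof.* Join distinct $s,t\in\mathbb N$ by an edge if $|s+t-h/\varepsilon|<8$ for some $h\in\mathcal H$. If such an edge has $s<t$, then $t-8<h/\varepsilon<2t+8$. Since $h/\varepsilon\ge64$, we get $t>28$, and therefore $h/\varepsilon\in(t/2,4t)$.

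This interval contains at most three terms of a geometric progression with ratio 2. So, for a given $t$, at most six values of $h$ are possible. Each allows at most 15 values of $s$. Every vertex therefore has at most 90 smaller neighbours.

Colour the vertices in increasing order, each with the least colour not used by a smaller neighbour. All large vertices are isolated and receive 0. Let $g(a)$ be the colour of $\lfloor a/\varepsilon\rfloor$.

If $|a+b-h|\le\rho+\varepsilon\le6\varepsilon$, then $\lfloor a/\varepsilon\rfloor$ and $\lfloor b/\varepsilon\rfloor$ are equal or adjacent. If also $g(a)=g(b)$, they are equal. Then

$$|2a-h|\le|a-b|+|a+b-h|\le\rho+2\varepsilon\le2\rho.\qquad∎$$

**Theorem 4.4.** *From a two-counter machine one can compute a sum system with the following properties. If the machine accepts, the system has an $\varepsilon$-solution for some rational $\varepsilon>0$. If the machine rejects, the system has no exact solution.*

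*Proof.* **The system.** A colour consists of a *tint* in $\{0,\dots,90\}$ and a set of *marks*. The marks are listed below. Superscripts are taken modulo 16, so there are finitely many.

| Mark | Intended place |
|---|---|
| $\mathsf{One}$, $\mathsf{Half}$ | $1$ and $1/2$ |
| $P_k^l$ | $p_k(l)$ |
| $Z$ | $p_1(0)$ and $p_2(0)$ |
| $H$ | the points $p_k(l)$ that must be halved |
| $N^i$ | $p(i)$ |
| $Q_q^i$ | $p(i)$, if the run visits state $q$ with counters $i$ |

Call the three arguments of $\Delta$ by the names $a,b,c$. We write $Z(a)$ if the colour at $a$ has the mark $Z$, and likewise for other marks. We write $a\asymp b$ if the tints at $a$ and $b$ agree. For $r\in\mathbb Z_{16}^2$, put

$$\mathit{split}^r=P_1^{r_1}(a)\wedge P_2^{r_2}(b),\qquad \mathit{move}_k^r=N^{r+e_k}(a)\wedge P_k^{r_k+1}(b)\wedge N^r(c).$$

The set $C_1$ consists of the colours marked with both $\mathsf{One}$ and $Q_{q_0}^{(0,0)}$. The relation $\Delta$ consists of the triples that obey all instances of these rules:

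1. $\mathsf{One}(c)\wedge a\asymp b\ \Rightarrow\ \mathsf{Half}(a)$.
2. $\mathsf{Half}(c)\wedge a\asymp b\ \Rightarrow\ P_1^0(a)\wedge Z(a)$.
3. $P_1^0(a)\wedge Z(a)\wedge\mathsf{One}(c)\ \Rightarrow\ P_2^0(b)\wedge Z(b)$.
4. $P_k^l(c)\wedge H(c)\wedge a\asymp b\ \Rightarrow\ P_k^{l+1}(a)$.
5. $\mathit{split}^r\ \Rightarrow\ N^r(c)$.
6. $\mathit{split}^r\wedge Q_q^r(c)\ \Rightarrow\ H(a)\wedge H(b)$.
7. $\mathit{move}_k^r\wedge Q_q^r(c)\ \Rightarrow\ Q_{q'}^{r+e_k}(a)$, if $q$ increments counter $k$ and goes to $q'$.
8. $\mathit{move}_k^r\wedge Q_q^{r+e_k}(a)\ \Rightarrow\ Q_{q'}^r(c)$, if $q$ decrements a positive counter $k$ and goes to $q'$.
9. $\mathit{split}^r\wedge Z(a)\wedge Q_q^r(c)\ \Rightarrow\ Q_{q'}^r(c)$, if $q$ tests counter 1 and goes to $q'$ on zero. For counter 2, use $Z(b)$ instead of $Z(a)$.
10. $\neg Q_{\mathit{rej}}^r(c)$.

**Rejecting machines.** Let $f$ be an exact solution. Since $f$ is a function, $a\asymp b$ holds whenever $a=b$. Apply rule 1 to $(\frac12,\frac12,1)$, rule 2 to $(\frac14,\frac14,\frac12)$, and rule 3 to $(\frac14,\frac34,1)$. This puts $P_k^0$ and $Z$ on $p_k(0)$ for $k=1,2$.

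We show by induction along the run that, whenever it visits $(q,i)$:

- the point $p(i)$ has the mark $Q_q^i$;
- the point $p_k(l)$ has the mark $P_k^l$, for $k=1,2$ and all $l\le i_k$.

This holds initially. Suppose that it holds for $(q,i)$. Rule 6, applied to $(p_1(i_1),p_2(i_2),p(i))$, puts $H$ on both points $p_k(i_k)$. Rule 4, applied to their halves, puts $P_k^{i_k+1}$ on $p_k(i_k+1)$. Rule 5 then puts $N^j$ on $p(j)$ for all $j\le i+(1,1)$.

Now use the identity $p(j+e_k)+p_k(j_k+1)=p(j)$. With $j=i$, rule 7 handles an increment. With $j=i-e_k$, rule 8 handles a decrement. Rule 9, applied to $(p_1(i_1),p_2(i_2),p(i))$, handles a successful zero test. This completes the induction.

If the run visited $(\mathit{rej},i)$, the triple $(p_1(i_1),p_2(i_2),p(i))$ would violate rule 10. So a rejecting machine admits no exact solution.

**Accepting machines.** Let $n$ bound both counters along the accepting run. Put

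$$\varepsilon=2^{-n-9},\qquad\rho_1=2\varepsilon,\qquad\rho_2=5\varepsilon.$$

Take the tints from Lemma 4.3 with $\mathcal H=\{1,\frac12\}\cup\{p_k(l):k=1,2,\ l\le n\}$. Place exactly the following marks:

- $\mathsf{One}$ within distance $\rho_1$ of $1$, and $\mathsf{Half}$ within $\rho_1$ of $\frac12$.
- Within $\rho_k$ of $p_k(l)$: the mark $P_k^l$ if $l\le n+1$, the mark $H$ if $l\le n$, and the mark $Z$ if $l=0$.
- Within $8\varepsilon$ of $p(i)$, for $i\in\{0,\dots,n+1\}^2$: the mark $N^i$, and the mark $Q_q^i$ if the run visits $(q,i)$.

This defines a step function $f$, and $f(c)\in C_1$ for $|c-1|\le\varepsilon$.

All centres of these windows are multiples of $64\varepsilon$. So all the marks of a number $a$ come from a single centre $a^*$. Let $|a+b-c|\le\varepsilon$. If all three numbers are marked, then $|a^*+b^*-c^*|\le25\varepsilon$, and hence

$$a^*+b^*=c^*.\tag{$*$}$$

We check the rules for this triple, assuming their premises.

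*Rules 1, 2 and 4.* The number $c$ lies within $\rho$ of some $h\in\mathcal H$, where $\rho$ is $\rho_1$ or $\rho_2$. By Lemma 4.3, $a$ lies within the same $\rho$ of $h/2$, so it has the required marks.

*Rule 3.* Here $a$ is within $2\varepsilon$ of $\frac14$ and $c$ is within $2\varepsilon$ of 1. So $b$ is within $5\varepsilon$ of $\frac34$.

*Rule 5.* We have $a^*+b^*=p(j)$ for some $j\equiv r$ with $j\le(n+1,n+1)$. The number $c$ is within $\rho_1+\rho_2+\varepsilon=8\varepsilon$ of $p(j)$.

*Rules 6 and 9.* We have $a^*=p_1(j_1)$, $b^*=p_2(j_2)$ and $c^*=p(i)$, where $j\equiv r\equiv i$ and the run visits $(q,i)$. By $(*)$ and Lemma 4.2(a), $j=i$. So $j_1,j_2\le n$, which gives rule 6. In rule 9, the mark $Z$ shows that the tested counter is zero. Hence the run visits $(q',i)$, and $c$ has the required mark.

*Rules 7 and 8.* We have $a^*=p(j)$, $b^*=p_k(l)$ and $c^*=p(i)$, with $j\equiv r+e_k$ and $i\equiv r$. By $(*)$ and Lemma 4.2(b), $j=i+e_k$. By Lemma 4.2(a), the $Q$-mark in the premise comes from a visit to $(q,i)$ in rule 7, and to $(q,j)$ in rule 8. The run next visits $(q',j)$ or $(q',i)$, respectively. Since $Q$-marks and $N$-marks have the same radius, the conclusion holds.

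*Rule 10.* The run never visits $\mathit{rej}$. ∎

### 4.2 Model Checking STCTL with irT-Strategies

A *cutting game* consists of a finite set $\Gamma$ and relations $W_n\subseteq\Gamma^n$ for $n=1,2,3$. A function $\sigma:\mathbb R_{\ge0}\to\Gamma$ *wins with margin* $\mu\ge0$ if, for each $n\le3$ and all $d_1,\dots,d_n\ge0$,

$$|d_1+\dots+d_n-1|\le\mu\quad\Longrightarrow\quad(\sigma(d_1),\dots,\sigma(d_n))\in W_n.$$

It *wins* if it wins with margin 0.

**Lemma 4.5.** *From a two-counter machine one can compute a cutting game with the following properties. If the machine accepts, a step function wins with positive margin. If the machine rejects, no function wins.*

*Proof.* Take the system of Theorem 4.4, and let $\Gamma=C\times2^C$. Write the $j$-th entry of a tuple as $(\kappa_j,B_j)$. Define

$$W_1:\ \kappa_1\in C_1,\qquad W_2:\ \kappa_1\in B_2,\qquad W_3:\ \{\kappa_1\}\times\{\kappa_2\}\times B_3\subseteq\Delta.$$

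Suppose that $\sigma(d)=(f(d),B(d))$ wins. By $W_1$, we have $f(1)\in C_1$. Let $a,b>0$ with $a+b\le1$. By $W_2$, we have $f(a+b)\in B(1-a-b)$. By $W_3$, it follows that $(f(a),f(b),f(a+b))\in\Delta$. So $f$ gives an exact solution, and the machine does not reject.

Suppose that the machine accepts, and let $f$ be an $\varepsilon$-solution. Put

$$B(d)=\{f(c):c\ge0,\ |c+d-1|\le\varepsilon/2\}.$$

We claim that the step function $(f,B)$ wins with margin $\varepsilon/2$. The conditions for $W_1$ and $W_2$ are immediate. For $W_3$, if both $d_1+d_2+d_3$ and $c+d_3$ are within $\varepsilon/2$ of 1, then $|d_1+d_2-c|\le\varepsilon$. ∎

We can now prove the main result.

**Theorem 4.6.** *From a two-counter machine one can compute a non-blocking model with two agents and no invariants, of the following shape.*

- *Agent 1 has one local state and one clock, which is reset in every step.*
- *Agent 2 has one action and one clock, which is never reset and is compared only with 1. Its local state does not change after the third step.*

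*The model has these properties.*

*(a) If the machine accepts, there are a finite-precision irT-strategy of agent 1 and an $\eta>0$ such that $\mathsf{ok}$ always holds on all $\eta$-perturbed paths from the initial state that follow the strategy.*

*(b) If the machine rejects, no irT-strategy of agent 1 enforces $\forall\mathsf G_{[0,1]}\mathsf{ok}$, even without perturbation.*

*Proof.* Take the game of Lemma 4.5. Agent 1 has action set $\Gamma$ and clock $x$. For every joint action it has an unguarded loop that resets $x$. Its irT-strategies are thus exactly the functions $\sigma:\mathbb R_{\ge0}\to\Gamma$, applied to the latest delay.

Agent 2 has clock $z$ and records the first actions $\alpha_1,\alpha_2,\alpha_3$ of agent 1. In step $n\le3$, it moves to a sink $\mathit{bad}$ if $z=1$ and $(\alpha_1,\dots,\alpha_n)\notin W_n$. Otherwise it continues, entering another sink in step 3. The proposition $\mathsf{ok}$ holds everywhere except in $\mathit{bad}$. Every joint action is always enabled, so the model is non-blocking.

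If the machine rejects, every $\sigma$ fails on some tuple of at most three delays with sum 1. These delays lead to $\mathit{bad}$ at time 1, which proves (b).

If the machine accepts, take a step function that wins with margin $\mu>0$, and let $\eta=\mu/4$. On an $\eta$-perturbed path, the test $z=1$ can succeed only when the true delays sum to within $\eta$ of 1. The at most three readings of agent 1 then sum to within $4\eta$ of 1. Hence its actions lie in $W_n$, which proves (a). ∎

**Corollary 4.7.** *Let $\mathcal S$ be any class of irT-strategies that contains the finite-precision ones. On models of the above shape:*

1. *Model checking $\langle\!\langle1\rangle\!\rangle\forall\mathsf G_{[0,1]}\mathsf{ok}$ with strategies from $\mathcal S$ is undecidable.*
2. *It remains undecidable if the strategy must succeed on all $\eta$-perturbed executions for some $\eta>0$.*
3. *When winning finite-precision strategies exist, the least common denominator needed for their constants is not bounded by any computable function of the model.*

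*Proof.* An algorithm for (1) or (2) would separate the accepting machines from the rejecting ones. A bound as in (3) would leave finitely many strategies to try, since only readings in $[0,1]$ matter. Each can be checked by reachability in a timed automaton with rational constants [2]. This would again separate the two sets. ∎

The result also covers the asynchronous models of [1]. Making every action in $\Gamma$ shared by the two agents gives the same executions.

### 4.3 Model Checking STCTL with IrT-Strategies

With perfect information, agent 1 can read the referee's clock. A branching formula can take this advantage away by questioning the agent on a side branch where that clock has been reset.

**Theorem 4.8.** *Model checking safe STCTL with IrT-strategies is undecidable, already for one strategic modality and non-blocking models with three clocks.*

*Proof.* Take the game of Lemma 4.5. Agent 1 has one local state, actions $\Gamma$, and a clock $x$, which it resets when agent 2 plays $\mathit{go}$. Agent 2 has clocks $y,z$ and starts in $w_1$. There are no invariants. For $n=1,2,3$, it has these transitions:

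- From $w_n$, the action $\mathit{hold}$ resets $y$ and leads to one of two states labelled $\mathsf h_n$. The target is also labelled $\mathsf{full}$ exactly if $z=1$.
- From an $\mathsf h_n$-state with $y=0$, the action $\mathit{go}$ leads to $w_{n+1}$, where $w_4$ is a sink. The action $\mathit{ask}$ resets $z$ and leads to a state labelled $\mathsf{ask}$, which is common to all $n$.
- From that state with $y=0$, the action $\alpha$ of agent 1 leads to a sink labelled $\alpha$.

All remaining cases lead to an unlabelled sink.

Given an IrT-strategy, let $\sigma(d)$ be its choice in the $\mathsf{ask}$-state with $x=d$ and $y=z=0$. Every function $\sigma$ arises in this way. The formula

$$\beta_n(\alpha)=\mathsf h_n\wedge\exists\big((\mathsf h_n\vee\mathsf{ask})\,\mathsf U\,\alpha\big)$$

holds exactly in the $\mathsf h_n$-states with $y=0$ and $\sigma(x)=\alpha$. On a path from the initial state, $x$ is then the time spent in $w_n$.

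Let $\gamma$ be the conjunction, over all $n\le3$ and $(\alpha_1,\dots,\alpha_n)\notin W_n$, of

$$\neg\exists\mathsf F\Big(\beta_1(\alpha_1)\wedge\exists\mathsf F\big(\cdots\wedge\exists\mathsf F(\beta_n(\alpha_n)\wedge\mathsf{full})\big)\Big).$$

Then $\gamma$ holds initially if and only if $\sigma$ wins the cutting game. Pushing the negations inwards makes $\langle\!\langle1\rangle\!\rangle\gamma$ a safe formula. ∎

### 4.4 Model Checking Safe STCTL with irG- and IrG-Strategies

Readings above 2 play no role in the preceding reductions, so a ceiling alone does not restore decidability. We now show that it is restored, for safe formulas, by access to the elapsed time.

**Regions.** Two valuations lie in the same *region* if they satisfy the same constraints with constants up to $K$, give integer values to the same clocks, and order the fractional parts of all clocks alike. The last two conditions include clocks above $K$. This refines the equivalence of [2] and is still a time-abstract bisimulation with exponentially many classes.

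Fix a non-blocking model with clock set $X$, a safe formula $\langle\!\langle A\rangle\!\rangle\gamma$, and a concrete state $(s_0,v_0)$. Assume for now that the truth of each state subformula of $\gamma$ depends only on the local states and the region. Theorem 4.10 will establish this by induction.

**Refutations.** Consider a path on which a temporal subformula is evaluated, and let $z$ be the time since its start. We define when a position *passes* and when it *hits*.

- For $\forall(\gamma_1\mathsf R_I\gamma_2)$, it passes if $\gamma_1$ fails. It hits if $z\in I$ and $\gamma_2$ fails.
- For $\forall(\gamma_1\mathsf U_J\gamma_2)$, it passes if $z\notin J$ or $\gamma_2$ fails. It hits if it passes and, in addition, $\gamma_1$ fails or $z>\sup J$.

The subformula fails under $\sigma$ if and only if some finite path following $\sigma$ has a hitting position preceded only by passing ones. For "if", extend the path to an execution, using non-blockingness. For "only if", the case of release is its definition. For until, take the first position of a violating execution at which $\gamma_1$ fails or $z>\sup J$. It exists because time diverges and $J$ is bounded.

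By induction, $\gamma$ fails if and only if there is a *refutation*. This is a finite tree of such paths, ending in failures of state subformulas.

**Tables.** Let $\Theta=\mathbb Z+(\{0\}\cup\{-v_0(x):x\in X\})$. This set cuts $\mathbb R_{\ge0}$ into *slots* numbered $0,1,2,\dots$, which are alternately points and open intervals. Add a set $Y$ of auxiliary clocks that are never reset, with values $t$ and $t+v_0(x)$ for $x\in X$. The slot changes exactly when a clock in $Y$ becomes, or ceases to be, an integer.

The *discrete part* of an observation consists of the agent's name, the local states it sees, and the set of clocks it sees as large. Its *view* is the discrete part together with the region of the other observed clocks and $Y$. A *table* assigns a permitted action to every view. A joint strategy is *tabular* if, for some sequence of tables $T_0,T_1,\dots$, it uses $T_n$ throughout slot $n$.

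We use the product Ramsey theorem [10]. It states that for all $k_1,\dots,k_r,c,N$ there is $N'$ with the following property. If $|F_j|\ge N'$ for all $j$, then every $c$-colouring of $\prod_j\binom{F_j}{k_j}$ is constant on $\prod_j\binom{E_j}{k_j}$ for some $N$-element sets $E_j\subseteq F_j$.

**Lemma 4.9.** *If some irG-strategy (IrG-strategy) of $A$ satisfies $\gamma$ in $(s_0,v_0,0)$, then a tabular one does.*

*Proof.* The *stamps* of an observation are $t$ and the numbers $t-v(x)$ for observed clocks with $v(x)\le K$. Its *type* records:

- its discrete part;
- the integer parts of its stamps;
- the order, including equalities, among the fractional parts of its stamps and of the points of $\Theta$.

The slot and the view determine the type. Indeed, the view gives the cyclic order of all these points modulo 1. One of the points is 0, so this gives the order of their fractional parts. The slot gives $\lfloor t\rfloor$, and the view then gives each $\lfloor t-v(x)\rfloor$. It therefore suffices to find a strategy that depends only on types.

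Let $\sigma$ satisfy $\gamma$, and let $F_1,\dots,F_r$ be the open intervals that make up $(0,1)\setminus\Theta$. An observation of a given type is specified by the sets of fractional parts that it uses in $F_1,\dots,F_r$. The type fixes the sizes of these sets.

For $N>|X|$, there are finitely many types with $t\le N$. Apply the product Ramsey theorem successively to each of them, with the action of $\sigma$ as the colour. We obtain $N$-element sets $E_j^N\subseteq F_j$ and a map $\sigma_N$ from these types to actions. The strategy $\sigma$ agrees with $\sigma_N$ on all observations with $t\le N$ whose stamps lie in $\Theta\cup(\mathbb Z+\bigcup_jE_j^N)$.

By König's lemma there is a map $\sigma^*$ on all types that, on each bounded time interval, agrees with infinitely many $\sigma_N$. Suppose that $\gamma$ has a refutation under $\sigma^*$. Choose $N$ larger than its duration and its number of positions, such that $\sigma^*$ and $\sigma_N$ agree throughout its duration.

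There is an increasing bijection $\theta:\mathbb R\to\mathbb R$ that satisfies $\theta(u+1)=\theta(u)+1$, fixes $\Theta$ pointwise, and sends into $E_j^N$ all the fractional parts in $F_j$ of the times in the refutation. Replace every time $u$ in the refutation by $\theta(u)$.

This preserves all comparisons of time differences with integers. Hence it preserves guards, invariants, regions, types and membership in the intervals of $\gamma$. Every stamp is either in $\Theta$ or the time of a position, so the new paths follow $\sigma$. We have obtained a refutation under $\sigma$, a contradiction. ∎

**Theorem 4.10.** *Model checking safe STCTL on non-blocking models is in EXPSPACE for irG- and IrG-strategies. For irG-strategies it is EXPSPACE-complete.*

*Proof.* **Upper bound.** We process the state subformulas from the inside out, storing their truth values for all tuples of local states and all regions. Only the case $\langle\!\langle A\rangle\!\rangle\gamma$ needs an argument. By Lemma 4.9, we may restrict attention to tabular strategies.

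A *node* is a tuple of local states together with a region over $X\cup Y\cup\{z\}$. It determines the views of all agents. Under a tabular strategy, having the same slot and node is therefore a time-abstract bisimulation.

Consequently, refutations correspond to finite derivations of *facts* $\mathit{fail}(\psi)$, $\mathit{start}(\psi)$ and $\mathit{wait}(\psi)$, each attached to a node in a slot. Failures of state subformulas are axioms, and the rules for $\wedge$ and $\vee$ are the evident ones. For a temporal subformula $\psi$, the rules are as follows.

- Derive $\mathit{fail}(\psi)$ from $\mathit{start}(\psi)$ at the node with $z$ reset.
- Derive $\mathit{start}(\psi)$ if the node hits, or if it passes and has $\mathit{wait}(\psi)$.
- Derive $\mathit{wait}(\psi)$ from $\mathit{wait}(\psi)$ at the next region in time, provided the invariants hold there. That region lies in the same slot or the next.
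- Derive $\mathit{wait}(\psi)$ if the current table allows an action transition such that either the node hits, or the node passes and the target has $\mathit{start}(\psi)$.

Passing and hitting are positive combinations of tests on $z$ and of $\mathit{fail}$-facts for smaller formulas, so the rules are monotone.

Let $\mathcal F$ be the exponentially large set of facts attached to nodes, without slot numbers. Let $\phi_0\in\mathcal F$ be $\mathit{fail}(\gamma)$ at the initial node. The tables $T_0,T_1,\dots$ satisfy $\gamma$ if and only if $\phi_0$ is not derivable in slot 0. Equivalently, there are sets $D_0,D_1,\ldots\subseteq\mathcal F$, one for each slot, that are closed under the rules and have $\phi_0\notin D_0$.

Closure in slot $n$ is a condition on $(T_n,D_n,D_{n+1})$ alone. Write $D\to D'$ if $(T,D,D')$ satisfies this condition for some table $T$. We need an infinite $\to$-path from a set that omits $\phi_0$.

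> **Algorithm 1.** Checking $\langle\!\langle A\rangle\!\rangle\gamma$ in $(s_0,v_0)$.
> - Guess $D\subseteq\mathcal F\setminus\{\phi_0\}$ and $D^*\subseteq\mathcal F$.
> - Guess a $\to$-path from $D$ to $D^*$, one edge and table at a time.
> - Guess a non-empty $\to$-path from $D^*$ to itself, and accept.

Sets and tables have exponential size. By Savitch's theorem, the problem is in EXPSPACE. The algorithm uses $v_0$ only through its region, which proves the inductive assumption for $\langle\!\langle A\rangle\!\rangle\gamma$.

**Lower bound.** Take a deterministic exponential-space Turing machine and an input. Write its successive configurations, with separators and with the final one repeated forever, as a word $w_1w_2\cdots$. For a suitable exponential $L$ and a local function $\tau$, this word is determined by its first $L+1$ letters and the equations

$$w_{n+L}=\tau(w_{n-1},w_n,w_{n+1})\qquad(n\ge2).$$

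Agent 1 has one local state and no clocks, and plays letters. Agent 2 moves to a sink labelled $\mathsf{ok}$ as soon as a delay differs from 1. Otherwise it checks the first $L+1$ letters, using a clock to count the blanks. At a moment of its choice, it also stores three consecutive letters and uses another clock to check the corresponding equation.

The proposition $\mathsf{ok}$ becomes false on a failed check or on a letter containing the rejecting state. The model is non-blocking and has polynomial size, since $L$ is written in binary. To pass all checks, an irG-strategy must play $w_n$ at time $n$. So $\langle\!\langle1\rangle\!\rangle\forall\mathsf G\,\mathsf{ok}$ holds exactly if the machine does not reject. ∎

## 5 The Finite-Memory Case

Theorem 4.6 uses the fact that the agent answers equal readings in the same way. In plays of unbounded length, the environment can obtain this behaviour from any finite timed controller.

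We use the games of [7]. In each round, the environment chooses a letter and a timestamp, and the controller replies at once with a letter. The environment wins if the play is accepted by a given nondeterministic timed Büchi automaton with silent transitions. A *controller* is a deterministic timed transducer with finitely many locations. It reads and resets its own clocks during rounds, and its guards may compare clock differences with constants.

For every fixed $k$, it is decidable whether there is a winning controller with $k$ clocks and integer constants [7, Theorem 1.3]. By rescaling, the same is true for any prescribed denominator.

**Theorem 5.1.** *For every fixed $k\ge1$, it is undecidable whether such a game has a winning controller with $k$ clocks and rational constants. This holds even when the controller's objective is a safety condition.*

*Proof.* Take the sum system of Theorem 4.4. The environment's letters are $\mathit{start}$ and $\mathit{stop}$, and the controller replies with colours. A *query* $[s,e]$ is a $\mathit{start}$ at time $s$, followed in the next round by a $\mathit{stop}$ at time $e$, where $0<e-s\le1$. Its *answer* is the reply to $\mathit{stop}$.

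The environment wins in either of two cases:

1. Some query of length 1 has an answer outside $C_1$.
2. There are three queries $[s_1,e_1]$, $[s_2,e_2]$, $[s_3,e_3]$, in this order but not necessarily consecutive, whose triple of answers is outside $\Delta$. They must satisfy $s_2\equiv e_1$, $s_3\equiv s_1$ and $e_3\equiv e_2$ modulo 1, and no time in $[s_2,e_2)$ may be congruent to $s_1$ modulo 1.

In case 2, the last condition says that the first two lengths sum to at most 1. The congruences then make the third length equal to this sum.

An automaton recognises these plays by guessing the queries. It measures their lengths with one clock. It stores $s_1,e_1,e_2$ modulo 1 in three more clocks, which silent transitions reset on reaching 1. Both cases are witnessed by finite prefixes, so the controller's objective is a safety condition.

If the machine accepts, let $f$ be an $\varepsilon$-solution. A controller with one location and one clock $x$ wins by replying $f(x)$ and resetting $x$ in every round.

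Conversely, take any winning controller, with constants at most $K$ in absolute value. Call a state of the controller *idle* if all its clocks exceed $K$. Two idle states are *equivalent* if they have the same location and agree on the difference constraints that occur in the controller. There are finitely many classes, and waiting does not change the class.

From an idle state of class $q$, make a query of length $d$ and then wait for $K+1$ time units. The answer $f_q(d)$ and the resulting class depend only on $q$ and $d$. Indeed, a clock that is not reset stays above $K$, and exceeds every reset clock by more than $K$. Differences between such clocks do not change. The values of the reset clocks are determined by $d$.

These moves define a finite graph on the classes. Choose $q$ in a bottom strongly connected component that is reachable after an initial wait. After any query, the environment can return the controller to $q$ by further queries. It can then wait until the time has any desired value modulo 1.

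Hence, for all $a,b>0$ with $a+b\le1$, the environment can make queries of lengths $a$, $b$ and $a+b$, each from class $q$ and timed as in case 2. It can also make a query of length 1 from $q$. Since the controller wins, $f_q$ is an exact solution, and the machine does not reject.

An algorithm for the stated problem would therefore separate the accepting machines from the rejecting ones. ∎

## 6 Conclusions and Future Work

The decidability of STCTL with memoryless strategies does not survive access to one private clock. It fails even for three-step games and for strategies that tolerate measurement errors. In the synthesis games of [7], the size of a controller's constants can be found algorithmically, but their denominator cannot. A shared time origin removes the obstacle for safe formulas: by Lemma 4.9, agents then need only integer parts and the order of fractional parts.

The positive result assumes non-blocking models and a ceiling on clock readings. It does not cover unbounded until or existential path quantifiers under a strategy. Theorem 5.1 uses silent transitions in the winning condition, and we have not determined whether they are necessary. Another direction is to identify the patterns of clock resets and observations that keep irT model checking decidable without a shared clock.
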